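\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{P_{\text{c}}(\R^{2d})}
\newcommand{\Pac}{P^{\text{ac}}_{\text{c}}(\R^{2d})}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Tmin}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}[1]{\text{supp}(#1)}
\newcommand{\per}[1]{\langle #1 \rangle}
\newtheorem{rmk}{Remark}
\newtheorem{Def}{Definition}

\begin{document}
\begin{frontmatter}

\title{Sparse open-loop control of kinetic cooperative systems to exact alignment, with sharp worst-case times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a kinetic cooperative system, a Lipschitz interaction kernel pulls each agent toward the velocities of the others. Bonnet and Rossi showed that a crowd with compactly supported density can be brought \textit{close} to any prescribed velocity by a force of size at most one. Their force acts at each instant on a fraction at most $c\leq 1$ of the population, and is repeatedly recomputed from the state of the crowd.

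For the same data, we prove that the prescribed velocity can be reached \textit{exactly}, in finite time, by an explicit travelling wave which is \textit{fixed in advance}. The wave is Lipschitz in the state variables, with a constant that necessarily blows up at the final time. One wave serves all kernels with a given Lipschitz bound and all sufficiently close initial data, finite crowds included.

Let $R$ and $m$ be the largest and the mean initial distance to the target velocity. Any time larger than $R/c$ suffices, and any time larger than $\max\{R,m/c\}$ suffices for reciprocal interactions. For every compactly supported atomless datum, we show that these two numbers are the exact worst-case minimal times over the respective classes of kernels. For such data and for each kernel, the minimal time does not change when the sparsity constraint is relaxed to an $L^1$ bound.
\end{abstract}

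\end{frontmatter}

\section{Introduction}
\label{section:Intro}

Groups of animals, pedestrians or robots often settle on a common velocity through pairwise interactions alone, as in the model of \cite{CS}. When the interactions are too weak, or when a particular velocity is desired, an outside action is needed, and in a large group this action can reach only a few agents at once (see the survey \cite{Survey}). We ask how long it then takes to align the group, and how much the controller has to know about it.

A \textit{cooperative system} of $N$ agents with positions $x_i\in\R^d$ and velocities $v_i\in\R^d$ is given by
\begin{equation} \label{eq:Finite}
\dot x_i = v_i , \qquad \dot v_i = \frac{1}{N}\sum_{j=1}^N \psi(x_j-x_i,v_j-v_i),
\end{equation}
for a kernel $\psi$ of the following type. We write $z=(x,v)$.

\begin{Def}
A cooperative kernel is a Lipschitz map $\psi:\R^{2d}\to\R^d$ of the form $\psi(z)=\xi(z)v$ with $\xi\geq0$. For $L,\kappa\geq0$, the class $\Cl(L,\kappa)$ consists of the $L$-Lipschitz cooperative kernels such that $|\psi(z)+\psi(-z)|\leq\kappa|v|$. Kernels with $\kappa=0$ are called reciprocal.
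\end{Def}

With the convention $\xi(x,0)=0$, a kernel of $\Cl(L,\kappa)$ satisfies $0\leq\xi\leq L$ and $|\xi(z)-\xi(-z)|\leq\kappa$. The class $\Cl(L,L)$ contains every $L$-Lipschitz cooperative kernel.

In the mean field limit, the crowd is an element of the set $\Pc$ of compactly supported probability measures, which we equip with the Wasserstein distance $W_1$. We denote by $\Pac$ the subset of those having a density. Under an external force $u(t,z)$, the crowd obeys
\begin{equation} \label{eq:PDE}
\partial_t \mu + v\cdot\nabla_x\mu + \nabla_v\cdot\big((\Psi[\mu]+u)\mu\big)=0,
\end{equation}
where $\Psi[\mu](z)=\int\psi(z'-z)\dd\mu(z')$. Solutions are continuous curves of measures, with supports bounded locally uniformly in time, which satisfy \eqref{eq:PDE} weakly. Empirical measures of the controlled version of \eqref{eq:Finite} are solutions.

\begin{Def}
A control with horizon $T$ is a Borel map $u:[0,+\infty)\times\R^{2d}\to\R^d$ which vanishes for $t\geq T$ and is Lipschitz in $z$, uniformly on $[0,T']$ for each $T'<T$. It is uniformly Lipschitz if this also holds for $T'=T$. Its control set is $\omega(t)=\supp{u(t,\cdot)}$.
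\end{Def}

Given $c\in(0,1]$, we impose the two constraints of \cite{BR}.

$\diamond$ \textbf{Bound on the controlled population}
\begin{equation} \label{eq:Pop}
\mu(t)(\omega(t))\leq c \qquad \text{for all } t\geq0;
\end{equation}
$\diamond$ \textbf{Bound on the force}
\begin{equation} \label{eq:Amp}
|u(t,z)|\leq1 \qquad \text{for all } t\geq0,\ z\in\R^{2d}.
\end{equation}

\begin{Def}
Let $v^*\in\R^d$ and $\epsilon\geq0$, and set
\begin{equation*}
r(v)=(|v-v^*|-\epsilon)_+ .
\end{equation*}
A measure is $\epsilon$-aligned if $r=0$ on its support. The alignment is approximate if $\epsilon>0$ and exact if $\epsilon=0$.
\end{Def}

An $\epsilon$-aligned crowd stays so without control. An exactly aligned crowd moves rigidly with velocity $v^*$. To an initial datum $\mu^0$ we attach the numbers
\begin{equation*}
R=\max_{\supp{\mu^0}} r, \qquad m=\int r\dd\mu^0 .
\end{equation*}
We always assume $R>0$, so that $0<m\leq R$.

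The closest earlier result is Theorem 1 of \cite{BR}: for $\mu^0\in\Pac$ and $\epsilon>0$, some control satisfying \eqref{eq:Pop} and \eqref{eq:Amp} achieves $\epsilon$-alignment. Its proof builds on \cite{PRT}, who introduced these constraints for the kinetic Cucker--Smale model, and on \cite{MTNS}. The crowd is cut into slices of mass $c/2$, which are recomputed from $\mu(t)$ at every step, and the components of the velocity are treated one after another. For $d=1$ and velocities in $[v^*,v^*+V_0]$, the resulting time bound is slightly larger than $\lceil 2/c\rceil V_0$.

Other works concern different constraints. Sparse controls for finitely many agents were designed by \cite{CFPT}. At the mean field level, \cite{CPRT} bound the volume of the control set, \cite{AKSZ} penalize an $\ell^1$ norm, and \cite{SDL} use finitely many actuators. \cite{DMR} compute the minimal time for a continuity equation without interactions and with a fixed control set. Finite-time alignment can also result from non-Lipschitz couplings, see \cite{HWZ}. Under \eqref{eq:Pop} and \eqref{eq:Amp}, we know of no earlier result for \eqref{eq:PDE} giving exact alignment, the minimal time, or a control that works without observing the crowd and without knowing the kernel.

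Our control is given by a formula. Let $\per{\vartheta}$ be the distance from $\vartheta\in\R$ to $\mathbb{Z}$. For $\delta\in(0,\frac12)$ and $p\in\R^d$, define
\begin{equation*}
M_\delta(p,\vartheta)=\frac{p}{|p|+\delta}\min\Big\{1,\frac1\delta\Big(\frac{|p|}{2}+\delta-\per{\vartheta}\Big)_+\Big\}.
\end{equation*}
Let $G(v)$ be $v$ minus its projection on the closed ball of center $v^*$ and radius $\epsilon$, so that $|G|=r$. For $t<T$ we set
\begin{equation} \label{eq:Ideal}
\bar u(t,z)=-\frac{G(v)}{T-t}, \qquad \sigma(t)=\frac{\nu}{T-t},
\end{equation}
\begin{equation} \label{eq:Wave}
u(t,z)=M_\delta\big(\bar u(t,z),\,k(x_1-tv^*_1)-\sigma(t)\big),
\end{equation}
where the index $1$ now denotes the first coordinate, and we set $u=0$ for $t\geq T$. The control set is a periodic family of stripes which travel across the crowd, and which are wider where the velocity is farther from the target. Finally, for $f\in L^1(\R^{2d})$ we write
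\begin{equation*}
\Omega(f,h)=\sup_{|y|\leq h}\|f(\cdot+y)-f\|_{L^1}.
\end{equation*}
This modulus tends to $0$ with $h$. Our main result is the following.

\begin{thm} \label{thm:main}
Let $d\geq1$, $c\in(0,1]$, $v^*\in\R^d$ and $\epsilon,L,\kappa\geq0$. Let $\mu^0\in\Pac$ have density $f^0$, and let $T$ satisfy
\begin{equation} \label{eq:T}
T>R, \qquad cT>m_\kappa(T):=\frac{Rm}{m+(R-m)e^{-\kappa T}}.
\end{equation}
There exist $\delta,k,\nu,\eta>0$ such that \eqref{eq:Wave} is a control with horizon $T$ which satisfies \eqref{eq:Amp} and has the following property. For every $\psi\in\Cl(L,\kappa)$ and every $\hat\mu^0\in\Pc$ with
\begin{equation} \label{eq:Near}
W_1(\hat\mu^0,\mu^0)\leq\eta, \qquad r\leq R+\eta \ \text{ on } \supp{\hat\mu^0},
\end{equation}
the solution of \eqref{eq:PDE} starting from $\hat\mu^0$ satisfies \eqref{eq:Pop}, and
\begin{equation} \label{eq:Decay}
|v-v^*|\leq\epsilon+(T-t)_+ \quad\text{on } \supp{\mu(t)}
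\end{equation}
for all $t\geq0$. The four parameters depend on $\mu^0$ only through $R$, $m$ and $\Omega(f^0,\cdot)$.
\end{thm}

Since $m_\kappa(T)\leq R$, condition \eqref{eq:T} holds whenever $T>R/c$. For reciprocal kernels it reads $T>\max\{R,m/c\}$.

Our second result shows that these two thresholds cannot be lowered, even by a controller who knows the kernel. Let $\Tmin_c(\psi)$ be the infimum of the horizons $T$ of the controls which satisfy \eqref{eq:Pop} and \eqref{eq:Amp} and steer $\mu^0$ to an $\epsilon$-aligned measure $\mu(T)$. Define $\Tmin^{\text{rel}}_c(\psi)$ in the same way, with \eqref{eq:Pop} replaced by the weaker condition
\begin{equation} \label{eq:Rel}
\int|u(t,z)|\dd\mu(t)(z)\leq c \qquad\text{for all } t\geq0.
\end{equation}

\begin{thm} \label{thm:time}
Let $d\geq1$, $c\in(0,1]$, $v^*\in\R^d$ and $\epsilon\geq0$, and let $\mu^0\in\Pc$ have no atoms.

$(1)$ For every cooperative kernel, $\Tmin_c(\psi)=\Tmin_c^{\text{\rm rel}}(\psi)$. If $\epsilon>0$, uniformly Lipschitz controls give the same infimum $\Tmin_c(\psi)$.

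$(2)$ For every $L\geq0$,
\begin{equation*}
\max_{\psi\in\Cl(L,0)}\Tmin_c(\psi)=\max\Big\{R,\frac mc\Big\}.
\end{equation*}
$(3)$ The supremum of $\Tmin_c(\psi)$ over all cooperative kernels is $R/c$. Moreover, for each fixed $L>0$,
\begin{equation*}
\lim_{c\to0}\ c\sup_{\psi\in\Cl(L,L)}\Tmin_c(\psi)=R .
\end{equation*}
\end{thm}

The controls built for Theorem \ref{thm:time}, which allows singular data, depend on the kernel. We do not claim that the infimum $\Tmin_c(\psi)$ is attained, nor that \eqref{eq:T} is sharp when $c$ and $\kappa>0$ are both fixed.

Several ingredients are classical. The gain $1/(T-t)$ is typical of prescribed-time stabilization, see \cite{Song}. The map $M_\delta$ is a pulse-width modulator, which we study by averaging, see \cite{SVM}. Statement $(1)$ is a relaxation theorem in the tradition of Filippov and Wa\.zewski. A version of their theorem for continuity equations is due to \cite{BF}. The value $\max\{R,m/c\}$ is the continuum analogue of the formula of \cite{McN} for preemptive scheduling. The main new difficulty is to verify \eqref{eq:Pop} at every instant, for all kernels at once, while the velocities collapse.

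The article is organized as follows. Section \ref{section:Prelim} collects stability and dissipation estimates for \eqref{eq:PDE}. In Section \ref{section:Main} we study the modulator, show that the crowd is evenly spread among fine stripes, and deduce Theorem \ref{thm:main}. Theorem \ref{thm:time} is proved in Section \ref{section:Time}.

\section{Estimates for kinetic cooperative systems}
\label{section:Prelim}

\subsection{Non-local transport equations}

We replace for a moment $\Psi[\mu]+u$ in \eqref{eq:PDE} by a general force $F[\mu,t](z)\in\R^d$, $t\in[0,T']$. We call $F$ a \textit{$\Lambda$-Lipschitz force} if it is measurable in $t$, if $t\mapsto F[\mu,t](0)$ is bounded for some $\mu$, and if
\begin{equation*}
|F[\mu,t](z)-F[\mu',t](z')|\leq\Lambda\big(|z-z'|+W_1(\mu,\mu')\big).
\end{equation*}
For $\psi\in\Cl(L,\kappa)$, the force $\Psi$ is $L$-Lipschitz. We use the standard Cauchy--Lipschitz theory in the following form, see \cite{Dob,PR,BF}, and \cite{AC} for the formula for the density.

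\begin{prop} \label{prop:WP}
For a $\Lambda$-Lipschitz force and a datum $\mu(0)\in\Pc$, there is a unique solution on $[0,T']$. It is the pushforward $\mu(t)=Z(t,\cdot)\#\mu(0)$ by the flow $Z=(X,V)$ of the vector field $b(t,z)=(v,F[\mu(t),t](z))$. The flow between two times is bi-Lipschitz with constant $e^{(1+\Lambda)T'}$. If $\mu(0)$ has a density $f^0$, then $\mu(t)$ has a density $f(t)$, and for almost every $z$
\begin{equation} \label{eq:Liouville}
f(t,Z(t,z))=f^0(z)-\int_0^t (f\,\nabla\cdot b)(s,Z(s,z))\dd s .
\end{equation}
\end{prop}

For a control with horizon $T$ satisfying \eqref{eq:Amp}, this gives a unique solution on $[0,T)$. On its support, the total force is at most $1+2L\max|v|$. By Gronwall's lemma, the characteristics issued from $\supp{\mu(0)}$ are bounded and Lipschitz in time, with constants independent of the control. They therefore converge uniformly as $t\to T$, and the solution has a unique continuation to $[0,+\infty)$.

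The next lemma is Dobrushin's stability estimate with an oscillating perturbation.

\begin{lem} \label{lem:Stab}
Let $\bar\mu,\bar Z$ be a solution and its flow for a $\Lambda$-Lipschitz force $\bar F$. Let $\mu,Z$ be a solution and its flow for a Lipschitz force $F$ with any constant. Assume that
\begin{equation*}
\Big|\int_0^t (F-\bar F)[\mu(s),s](Z(s,z))\dd s\Big|\leq\beta
\end{equation*}
for $t\leq T'$ and $z\in\supp{\mu(0)}$. Then for such $t,z$ and every $\bar z$, with $C$ depending only on $\Lambda$ and $T'$,
\begin{equation*}
|Z(t,z)-\bar Z(t,\bar z)|\leq C\big(|z-\bar z|+W_1(\mu(0),\bar\mu(0))+\beta\big).
\end{equation*}
\end{lem}

\textit{Proof:} Let $\gamma$ be an optimal plan between $\mu(0)$ and $\bar\mu(0)$, and call $D(t,z,\bar z)$ the left-hand side. We have $W_1(\mu(s),\bar\mu(s))\leq\int D(s)\dd\gamma$, and hence
\begin{equation*}
D(t)\leq|z-\bar z|+\beta+(1+\Lambda)\int_0^t\Big(D(s)+\int D(s)\dd\gamma\Big)\dd s .
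\end{equation*}
Integrating against $\gamma$ and using Gronwall's lemma bounds $\int D(t)\dd\gamma$. A second use of Gronwall's lemma bounds $D(t,z,\bar z)$. \hfill $\square$

\subsection{Invariance and dissipation properties}

The change of variables $(x,v)\mapsto(x-tv^*,v-v^*)$ preserves the form of \eqref{eq:PDE}, and is a translation at $t=0$. We thus take $v^*=0$ in all the proofs.

Set $n(v)=v/|v|$ if $r(v)>0$, and $n(v)=0$ otherwise. The map $G=rn$ is monotone and $1$-Lipschitz, and
\begin{equation*}
n(v)\cdot(v'-v)\leq r(v')-r(v)
\end{equation*}
by convexity. Along a Lipschitz curve, $\frac{\mathrm d}{\mathrm dt}r(V)=n(V)\cdot\dot V$ almost everywhere, because a Lipschitz function has zero derivative almost everywhere on its zero set.

We say that $u$ is \textit{braking} if $u=-|u|\,n(v)$. The fields $0$, $\bar u$ and \eqref{eq:Wave} are braking. For such a field, with primes denoting evaluation at the initial point $z'$,
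\begin{equation} \label{eq:Diss}
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}r(V)\leq{}&\int\xi(Z'-Z)\big(r(V')-r(V)\big)\dd\mu(0)(z')\\
&-|u(t,Z)| .
\end{aligned}
\end{equation}
The right-hand side is at most $L\max_{\supp{\mu(t)}}r$. By Gronwall's lemma, the free dynamics therefore preserves $\epsilon$-alignment, for every $\epsilon\geq0$.

We define the \textit{amplitude} $a(t,z)=r(V(t,z))/(T-t)$, which is $|\bar u|$ along the characteristic. Then \eqref{eq:Diss} becomes
\begin{equation} \label{eq:a}
\dot a\leq\int\xi(Z'-Z)(a'-a)\dd\mu(0)(z')+\frac{a-|u(t,Z)|}{T-t}.
\end{equation}

\begin{lem} \label{lem:Max}
Let $T'<T$, $\psi\in\Cl(L,\kappa)$, and let $u$ be braking and Lipschitz in $z$ uniformly on $[0,T']$. Assume that, for all $z\in\supp{\mu(0)}$ and $0\leq t_1\leq t_2\leq T'$,
\begin{equation*}
a(0,z)\leq A, \qquad \int_{t_1}^{t_2}\frac{a-|u(t,Z)|}{T-t}\dd t\leq\beta .
\end{equation*}
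Then, for the same $z,t_1,t_2$ and with $A'=A+\beta e^{LT}$,
\begin{equation*}
a(t_2,z)\leq A', \quad a(t_2,z)\leq a(t_1,z)+LA'(t_2-t_1)+\beta .
\end{equation*}
\end{lem}

\textit{Proof:} Let $B(t)$ be the maximum of $(a(t,\cdot)-A)_+$ on $\supp{\mu(0)}$. Suppose that $a(t,z)>A$, and let $t_1$ be the last earlier time with $a(t_1,z)=A$. On $[t_1,t]$ we have $a'-a\leq B$, so \eqref{eq:a} gives $a(t,z)-A\leq L\int_0^tB+\beta$. Thus $B(t)\leq L\int_0^tB+\beta$, and $B\leq\beta e^{LT}$. The second bound follows from \eqref{eq:a} and $a'-a\leq A'$. \hfill $\square$

\begin{prop} \label{prop:Ideal}
Let $\mu^0\in\Pc$, $\psi\in\Cl(L,\kappa)$ and $T>0$. Let $\bar a$ be the amplitude of the solution starting from $\mu^0$ and driven by $\bar u$. Then for all $t<T$,
\begin{equation*}
\max_{\supp{\mu^0}}\bar a(t,\cdot)\leq\frac RT, \qquad \int\bar a(t,z)\dd\mu^0(z)\leq\frac{m_\kappa(T)}{T}.
\end{equation*}
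\end{prop}

\textit{Proof:} The last term of \eqref{eq:a} vanishes, so Lemma \ref{lem:Max} with $A=R/T$ and $\beta=0$ gives the first bound. Let $I=\int\bar a\dd\mu^0$. We integrate \eqref{eq:a} and exchange $z$ and $z'$ where $\bar a'<\bar a$. With double integrals taken against $\mu^0\otimes\mu^0$, this yields
\begin{equation*}
\begin{aligned}
\dot I&\leq\iint\big(\xi(\bar Z'-\bar Z)-\xi(\bar Z-\bar Z')\big)(\bar a'-\bar a)_+\\
&\leq\kappa\iint\bar a'\Big(1-\frac{\bar a}{A}\Big)=\kappa I\Big(1-\frac IA\Big).
\end{aligned}
\end{equation*}
We used that $(\bar a'-\bar a)_+\leq\bar a'(1-\bar a/A)$ for $\bar a,\bar a'\in[0,A]$. Since $I(0)=m/T$, comparison with the logistic equation gives $I(t)\leq m_\kappa(t)/T\leq m_\kappa(T)/T$. \hfill $\square$

\section{Proof of Theorem \ref{thm:main}}
\label{section:Main}

Under \eqref{eq:T}, the field $\bar u$ aligns the crowd with a force smaller than $1$ on the support and smaller than $c$ on average, but it may act on every agent. The wave \eqref{eq:Wave} replaces a force of size $a$ by a force of size at most $1$, applied during a fraction of the time close to $a$. Section \ref{subsection:Modulation} shows that the two forces have nearly the same effect. Section \ref{subsection:Stripes} shows that these fractions of time are also fractions of the population.

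\subsection{Fundamental step: modulation of a force}
\label{subsection:Modulation}

The modulator has the following properties.

$(\mathrm{M}1)$ $M_\delta(p,\vartheta)$ is a non-negative multiple of $p$ of norm at most $1$. It vanishes unless $\per{\vartheta}<|p|/2+\delta$.

$(\mathrm{M}2)$ $M_\delta$ is $(2/\delta)$-Lipschitz in each of its arguments.

$(\mathrm{M}3)$ If $|p|\leq1-2\delta$, the $1$-periodic functions $M_\delta(p,\cdot)$ and $|M_\delta(p,\cdot)|$ have means $p$ and $|p|$.

Indeed, $p\mapsto p/(|p|+\delta)$ is $(1/\delta)$-Lipschitz. The second factor of $M_\delta$ is a trapezoid in $\vartheta$ with base $|p|+2\delta$ and area $|p|+\delta$. By $(\mathrm{M}1)$ and $(\mathrm{M}2)$, formula \eqref{eq:Wave} defines a braking control with horizon $T$ which satisfies \eqref{eq:Amp}.

The clock $\sigma$ accelerates fast enough for the averaging error to stay small up to time $T$, even against the non-integrable weight of Lemma \ref{lem:Max}.

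\begin{lem} \label{lem:Osc}
Let $T'<T$, and let $p:[0,T']\to\R^d$ and $q:[0,T']\to\R$ be Lipschitz, with
\begin{equation*}
|p|\leq1-2\delta, \qquad (T-t)(|\dot p|+|\dot q|)\leq B .
\end{equation*}
Set $w=M_\delta(p,q-\sigma)$. Then for $0\leq t_1\leq t_2\leq T'$,
\begin{equation*}
\Big|\int_{t_1}^{t_2}(w-p)\dd t\Big|+\Big|\int_{t_1}^{t_2}\frac{|p|-|w|}{T-t}\dd t\Big|\leq\frac{C}{\nu},
\end{equation*}
where $C$ depends only on $B$, $T$ and $\delta$.
\end{lem}

\textit{Proof:} We have $\dot\sigma=\nu/(T-t)^2$. Each of the two integrals therefore equals $\nu^{-1}\int_{t_1}^{t_2}H(t,\sigma(t))\dot\sigma(t)\dd t$, where $H(t,\vartheta)$ is respectively
\begin{equation*}
\begin{gathered}
(T-t)^2\big(M_\delta(p(t),q(t)-\vartheta)-p(t)\big),\\
(T-t)\big(|p(t)|-|M_\delta(p(t),q(t)-\vartheta)|\big).
\end{gathered}
\end{equation*}
By $(\mathrm{M}3)$, $H$ is $1$-periodic in $\vartheta$ with zero mean. By $(\mathrm{M}1)$ and $(\mathrm{M}2)$, $|H|$ and $|\partial_tH|$ are bounded by a constant $C'$ depending only on $B,T,\delta$.

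Cut $[t_1,t_2]$ into intervals $[s_j,s_{j+1}]$ on which $\sigma$ increases by exactly $1$, and a last interval on which it increases by less. On a full interval, $H(s_j,\sigma)\dot\sigma$ has zero integral, so the integral of $H(t,\sigma)\dot\sigma$ has norm at most $C'(s_{j+1}-s_j)$. The last interval contributes at most $C'$. Hence $C=2C'(1+T)$ works. \hfill $\square$

\subsection{Distribution of the crowd among the stripes}
\label{subsection:Stripes}

In this section $\mu^0$ has density $f^0$ and $\psi\in\Cl(L,\kappa)$. We denote by $\bar\mu$ the solution starting from $\mu^0$ and driven by $\bar u$, by $\bar Z=(\bar X,\bar V)$ its flow, and by $f(t)$ its density. We first show that, away from time $T$, no kernel of the class can create fine oscillations in $f(t)$. Such oscillations could resonate with the stripes.

\begin{lem} \label{lem:Modulus}
For $\tau\in(0,T)$ there is $C_\tau$, depending only on $d,L,T,\tau$, such that $\Omega(f(t),h)\leq C_\tau\Omega(f^0,h)$ for all $t\leq T-\tau$ and $h>0$.
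\end{lem}

\textit{Proof:} Below, $C$ depends only on $d,L,T,\tau$. Let $g\in L^1$ have compact support, and let $g_h=g*\varrho_h$ be its standard mollification at scale $h$. Since $\nabla\varrho_h$ has zero integral,
\begin{equation} \label{eq:Moll}
\|g-g_h\|_{L^1}+h\|\nabla g_h\|_{L^1}\leq C\,\Omega(g,h).
\end{equation}
This has two consequences.

$\diamond$ Let $S$ be the flow between two times of $[0,T-\tau]$. The force is $(L+1/\tau)$-Lipschitz there, so $S$ is $C$-bi-Lipschitz. Hence
\begin{equation} \label{eq:Comp}
\begin{aligned}
\Omega(g\circ S,h)&\leq2\|(g-g_h)\circ S\|_{L^1}+h\|\nabla(g_h\circ S)\|_{L^1}\\
&\leq C\,\Omega(g,h).
\end{aligned}
\end{equation}
$\diamond$ Integrating along outgoing rays in $v$ shows that the integral of $|g_h|$ over a cylinder $\{|v|=s\}$, $s>0$, is at most $\|\nabla g_h\|_{L^1}$. Thus for every $\rho\geq0$, by \eqref{eq:Moll},
\begin{equation} \label{eq:Shell}
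\int_{\{\rho-h\leq|v|\leq\rho+h\}}|g|\dd z\leq C\,\Omega(g,h).
\end{equation}

The divergence of the vector field is
\begin{equation*}
\nabla\cdot b(t,z)=-D_1(t,z)-\frac{D_2(|v|)}{T-t},
\end{equation*}
where
\begin{equation*}
D_1(t,z)=\int(\nabla_v\cdot\psi)(z')f(t,z+z')\dd z',
\end{equation*}
and where $D_2(s)=d-(d-1)\epsilon/s$ for $s>\epsilon$ and $D_2(s)=0$ for $s\leq\epsilon$. We have $|D_1|\leq dL$ and, for $|y|\leq h$,
\begin{equation*}
|D_1(t,z+y)-D_1(t,z)|\leq dL\,\Omega(f(t),h).
\end{equation*}
The function $D_2$ is non-decreasing on $\R$, and its derivative is a positive measure of mass $d$ carried by $[0,+\infty)$. Integrating \eqref{eq:Shell} in $\rho$ against this measure gives
\begin{equation*}
\int f(t,z)\big(D_2(|v|+h)-D_2(|v|-h)\big)\dd z\leq C\,\Omega(f(t),h).
\end{equation*}
For any bounded $\phi$,
\begin{equation*}
\Omega(f\phi,h)\leq\|\phi\|_{L^\infty}\Omega(f,h)+\sup_{|y|\leq h}\int f\,|\phi(\cdot+y)-\phi| .
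\end{equation*}
The previous bounds thus give $\Omega((f\,\nabla\cdot b)(t),h)\leq C\,\Omega(f(t),h)$ for $t\leq T-\tau$. We now compose \eqref{eq:Liouville} with $\bar Z(t,\cdot)^{-1}$ and apply \eqref{eq:Comp} to each term:
\begin{equation*}
\Omega(f(t),h)\leq C\,\Omega(f^0,h)+C\int_0^t\Omega(f(s),h)\dd s .
\end{equation*}
Since $\Omega(f(s),h)\leq2$, Gronwall's lemma applies. \hfill $\square$

The density concentrates in $v$ as $t\to T$, so this estimate cannot be used up to the final time. However, over a short time interval the flow is almost a translation in $x_1$ for each fixed starting velocity, and this is enough.

\begin{prop} \label{prop:Stripes}
Let $\delta>0$, $\tau\in(0,T)$ and $k>0$ satisfy
\begin{equation} \label{eq:tauk}
L\tau^2e^{(1+L)\tau}\leq\delta, \qquad C_\tau\Omega(f^0,1/k)\leq\delta .
\end{equation}
Let $t\in[0,T)$, $t_0=\min\{t,T-\tau\}$ and $\vartheta\in\R$. Then the set
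\begin{equation*}
E(t,\vartheta)=\big\{z:\per{k\bar X_1(t,z)-\vartheta}\leq\tfrac12\bar a(t_0,z)+4\delta\big\}
\end{equation*}
satisfies $\mu^0(E(t,\vartheta))\leq m_\kappa(T)/T+11\delta$.
\end{prop}

\textit{Proof:} Let $Y(z)$ be the first position coordinate, at time $t$, of the characteristic passing through $z$ at time $t_0$. For $h\geq0$, let $z^h$ be $z$ with $x_1$ replaced by $x_1+h$. Denote by $\Delta Z=(\Delta X,\Delta V)$ the difference of the characteristics through $z^h$ and $z$. Since $G$ is monotone,
\begin{equation*}
\frac{\mathrm d}{\mathrm ds}|\Delta V|\leq L|\Delta Z|, \qquad \frac{\mathrm d}{\mathrm ds}|\Delta Z|\leq(1+L)|\Delta Z| .
\end{equation*}
As $\Delta V(t_0)=0$ and $t-t_0\leq\tau$, we get $|\Delta V|\leq L\tau e^{(1+L)\tau}h$ on $[t_0,t]$. By \eqref{eq:tauk},
\begin{equation} \label{eq:Shift}
|Y(z^h)-Y(z)-h|\leq\delta h .
\end{equation}
Set $\ell(v)=r(v)/(2(T-t_0))+4\delta$, and let $\chi$ be the indicator function of $\{z:\per{kY(z)-\vartheta}\leq\ell(v)\}$. For $0\leq h\leq1/k$, a change of variables, Lemma \ref{lem:Modulus} and \eqref{eq:tauk} give
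\begin{equation*}
\begin{aligned}
\mu^0(E(t,\vartheta))&=\int\chi(z^h)f(t_0,z^h)\dd z\\
&\leq\int\chi(z^h)f(t_0,z)\dd z+\delta .
\end{aligned}
\end{equation*}
If $\chi(z^h)=1$, then $\per{kY(z)+kh-\vartheta}\leq\ell(v)+\delta$ by \eqref{eq:Shift}. For fixed $z$, this happens for a proportion at most $2\ell(v)+2\delta$ of the values $h\in[0,1/k]$. Averaging in $h$, we find
\begin{equation*}
\mu^0(E(t,\vartheta))\leq\int\bar a(t_0,z)\dd\mu^0(z)+11\delta ,
\end{equation*}
and Proposition \ref{prop:Ideal} concludes the proof. \hfill $\square$

\subsection{Choice of the parameters and end of the proof}
\label{subsection:Conclusion}

Set $U=\epsilon+T$. We choose the parameters in the order below. The first choice is possible by \eqref{eq:T}. None of the choices involves $\psi$ or $\hat\mu^0$.

\noindent\fbox{\parbox{0.94\linewidth}{
\textbf{Margin.} Take $\delta>0$ with $R/T+4\delta<1$ and $m_\kappa(T)/T+12\delta\leq c$.

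\smallskip
\textbf{Wave number.} Take $\tau$, and then $k$, satisfying $L\tau\leq\delta$ and \eqref{eq:tauk}. Take $\tau'\in(0,\tau]$ with $4kU\tau'\leq\delta$.

\smallskip
\textbf{Constants.} Let $C_1$ be given by Lemma \ref{lem:Osc} for $B=2LU+2+kUT$. Let $C_2$ be given by Lemma \ref{lem:Stab} for $\Lambda=L+1/\tau'$ and $T'=T-\tau'$.

\smallskip
\textbf{Frequency and tolerance.} Take $\nu$ large and $\eta$ small so that, with $\beta=C_1/\nu$,
\begin{gather*}
\beta e^{LT}\leq\delta, \qquad \eta\leq\min\{\delta T,\delta^2\},\\
C_2(\sqrt\eta+\eta+\beta)\leq\min\{\delta\tau,\delta/(2k)\}.
\end{gather*}
}}

Fix $\psi\in\Cl(L,\kappa)$ and $\hat\mu^0$ satisfying \eqref{eq:Near}. Let $\mu$, $Z$ and $a$ be the solution, flow and amplitude for the datum $\hat\mu^0$ and the control \eqref{eq:Wave}. Barred quantities are those of Section \ref{subsection:Stripes} for the same kernel.

\textbf{Alignment.} On $\supp{\hat\mu^0}$ we have $a(0,\cdot)\leq R/T+\delta<1-2\delta$. Suppose that $a\leq1-2\delta$ on $[0,T']\times\supp{\hat\mu^0}$ for some $T'<T$. On this set, $|V|\leq U$ and $|\dot V|\leq2LU+1$. The functions $p=\bar u(t,Z)$ and $q=kX_1$ then satisfy $|p|=a$ and
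\begin{equation*}
(T-t)|\dot p|\leq|\dot V|+|p|\leq2LU+2, \qquad |\dot q|\leq kU .
\end{equation*}
Lemma \ref{lem:Osc} applies with $w=u(t,Z)$. It provides the hypothesis of Lemma \ref{lem:Max} with $A=R/T+\delta$. Therefore
\begin{equation*}
a\leq R/T+2\delta<1-2\delta \quad\text{on } [0,T']\times\supp{\hat\mu^0}.
\end{equation*}
By continuity and compactness of the support, this bound extends to all $t<T$. Hence $r(V)\leq T-t$ for $t\leq T$. Since the free dynamics preserves alignment, \eqref{eq:Decay} follows.

The same two lemmas now give, for all $z\in\supp{\hat\mu^0}$ and $t<T$, with $t_0=\min\{t,T-\tau\}$,
\begin{gather}
\Big|\int_0^t(u-\bar u)(s,Z(s,z))\dd s\Big|\leq\beta, \label{eq:Avg}\\
a(t,z)\leq a(t_0,z)+L\tau+\beta\leq a(t_0,z)+2\delta . \label{eq:Growth}
\end{gather}

\textbf{Sparsity.} Let $\gamma$ be an optimal plan between $\hat\mu^0$ and $\mu^0$. Call a pair $(z,\bar z)\in\supp{\gamma}$ \textit{close} if $|z-\bar z|\leq\sqrt\eta$. By Markov's inequality, the other pairs have mass at most $\sqrt\eta\leq\delta$. For a close pair, \eqref{eq:Avg} and Lemma \ref{lem:Stab} yield
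\begin{equation} \label{eq:Close}
|Z(t,z)-\bar Z(t,\bar z)|\leq\min\{\delta\tau,\delta/(2k)\}
\end{equation}
for $t\leq T-\tau'$. Both velocities are bounded by $U$, so the distance between the positions grows by at most $2U\tau'\leq\delta/(2k)$ on $[T-\tau',T)$. Thus for all $t<T$,
\begin{equation*}
k|X_1(t,z)-\bar X_1(t,\bar z)|\leq\delta .
\end{equation*}
Since $T-t_0\geq\tau$, we also get from \eqref{eq:Growth} and \eqref{eq:Close} that
\begin{equation*}
a(t,z)\leq\bar a(t_0,\bar z)+3\delta .
\end{equation*}
If $Z(t,z)\in\omega(t)$, then $\per{kX_1(t,z)-\sigma(t)}\leq a(t,z)/2+\delta$ by $(\mathrm{M}1)$. For a close pair, the last two displays then imply $\bar z\in E(t,\sigma(t))$. By Proposition \ref{prop:Stripes},
\begin{equation*}
\mu(t)(\omega(t))\leq\delta+\mu^0\big(E(t,\sigma(t))\big)\leq\frac{m_\kappa(T)}{T}+12\delta\leq c .
\end{equation*}
For $t\geq T$ the control set is empty. This proves Theorem \ref{thm:main}. \hfill $\square$

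\begin{rmk}
For $\epsilon>0$ the singularity at time $T$ can be avoided. Apply Theorem \ref{thm:main} with a precision $\epsilon'<\epsilon$ so close to $\epsilon$ that \eqref{eq:T} still holds, and switch the wave off at time $T-(\epsilon-\epsilon')$. By \eqref{eq:Decay} the crowd is then $\epsilon$-aligned. The control is uniformly Lipschitz, so densities remain densities, as in \cite{BR}. For $\epsilon=0$, no control whose Lipschitz constant is integrable in time can align a density, since its flow is bi-Lipschitz.
\end{rmk}

\begin{rmk}
If $N$ agents are drawn independently from $\mu^0$, their empirical measure satisfies \eqref{eq:Near} with probability tending to $1$ as $N\to\infty$. For $\epsilon=0$, the same wave then gives all of them exactly the velocity $v^*$ at time $T$, and never acts on more than $cN$ of them.
\end{rmk}

\begin{rmk}
By \eqref{eq:Decay}, relative velocities never exceed $2U$. Theorem \ref{thm:main} with $\kappa=0$ therefore covers the Cucker--Smale kernels $\phi(|x|)v$ with $\phi\geq0$ bounded and Lipschitz. It suffices to replace $v$ in the kernel by its projection on the ball of radius $2U$.
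\end{rmk}

\section{Proof of Theorem \ref{thm:time}}
\label{section:Time}

A singular crowd may sit inside a single stripe. We therefore replace the phase $kx_1$ by a phase which is carried along by the crowd, and we iterate the resulting step.

\subsection{Fundamental step for atomless data}

\begin{prop} \label{prop:Step}
Let $\psi$ be a cooperative kernel and let $\mu^0\in\Pc$ have no atoms. Suppose that a control $u$ with horizon $T$ satisfies \eqref{eq:Amp} and \eqref{eq:Rel}, and that the corresponding solution $\mu$ is $\epsilon$-aligned at time $T$. Then for every $\eta>0$ there is a uniformly Lipschitz control with horizon $T'\in(0,T)$, satisfying \eqref{eq:Pop} and \eqref{eq:Amp}, which steers $\mu^0$ to a measure with $r\leq\eta$ on its support.
\end{prop}

\textit{Proof:} Choose $T'\in(0,T)$ with $r\leq\eta/3$ on $\supp{\mu(T')}$. We work on $[0,T']$.

$(1)$ \textit{Regularization.} For $0<h<\min\{1,(T-T')/2\}$ and $\mu'\in\Pc$, set
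\begin{equation*}
\begin{gathered}
u_h(t,z)=\frac1h\int_t^{t+h}u(s,z)\dd s,\\
\alpha_h[\mu',t]=\frac{(1-h)c}{\max\{c,\int|u_h(t,\cdot)|\dd\mu'\}} .
\end{gathered}
\end{equation*}
The force $\Psi+\alpha_hu_h$ is $\Lambda$-Lipschitz with $\Lambda$ independent of $h$. Let $\tilde\mu$ be its solution starting from $\mu^0$, with flow $\tilde Z$.

Let $K$ be a compact set containing $\supp{\mu(t)}$ for $t\leq T'$, and set $\beta_h(t)=\sup_K|u_h(t,\cdot)-u(t,\cdot)|$. The maps $u_h(t,\cdot)$ are equi-Lipschitz. Lebesgue's differentiation theorem, applied on a countable dense subset of $K$, thus shows that $\beta_h\to0$ almost everywhere. As $\beta_h\leq2$, it also tends to $0$ in $L^1(0,T')$. By \eqref{eq:Rel} we have $\int|u_h|\dd\mu(t)\leq c+\beta_h(t)$, so that
\begin{equation*}
|\alpha_h[\mu(t),t]u_h-u|\leq h+2\beta_h(t)/c \quad\text{on } K .
\end{equation*}
By Lemma \ref{lem:Stab}, we can fix $h$ so small that $r\leq2\eta/3$ on $\supp{\tilde\mu(T')}$.

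The field $\tilde u(t,z)=\alpha_h[\tilde\mu(t),t]u_h(t,z)$ is Lipschitz in $(t,z)$ and drives $\tilde\mu$. With $\delta=hc/8$ and $\tilde a(t,z)=|\tilde u(t,\tilde Z(t,z))|$, we have
\begin{equation} \label{eq:Slack}
|\tilde u|\leq1-2\delta, \qquad \int\tilde a(t,z)\dd\mu^0(z)\leq c-8\delta .
\end{equation}

$(2)$ \textit{Construction of a phase.} Split $\supp{\mu^0}$ into finitely many Borel sets $Q_j$, so small that $\tilde a(t,\cdot)$ oscillates by at most $\delta$ on each of them for all $t$. Since $\mu^0$ has no atoms, there is a Borel function $\theta^*$ which is uniformly distributed on $[0,1]$ conditionally on each $Q_j$ of positive mass. Lipschitz functions are dense in $L^1(\mu^0)$. We can thus choose a Lipschitz $\theta^0:\R^{2d}\to\R$ with $\mu^0\{|\theta^0-\theta^*|>\delta\}\leq\delta$. For all $t$ and $\vartheta$, we obtain from \eqref{eq:Slack}
\begin{equation} \label{eq:Phase}
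\begin{aligned}
&\mu^0\big\{\per{\theta^0-\vartheta}\leq\tfrac12\tilde a(t,\cdot)+2\delta\big\}\\
&\qquad\leq\delta+\sum_j\mu^0(Q_j)\Big(\sup_{Q_j}\tilde a(t,\cdot)+6\delta\Big)\leq c .
\end{aligned}
\end{equation}
Set $\theta(t,\cdot)=\theta^0\circ\tilde Z(t,\cdot)^{-1}$. This function is Lipschitz in $z$ uniformly in $t$, and locally Lipschitz in $(t,z)$.

$(3)$ \textit{Modulation.} On $[0,T')$ we apply the control
\begin{equation*}
M_\delta\big(\tilde u(t,z),\theta(t,z)-\sigma(t)\big),
\end{equation*}
which is uniformly Lipschitz and satisfies \eqref{eq:Amp}. Let $Z_\nu$ be the flow of the solution starting from $\mu^0$. The characteristics issued from $\supp{\mu^0}$ are bounded and Lipschitz in time, uniformly in $\nu$. Lemma \ref{lem:Osc} therefore applies to $p=\tilde u(t,Z_\nu)$ and $q=\theta(t,Z_\nu)$, with $B$ independent of $\nu$ and $z$. By Lemma \ref{lem:Stab}, $Z_\nu\to\tilde Z$ uniformly on $[0,T']\times\supp{\mu^0}$ as $\nu\to\infty$.

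For large $\nu$, we thus have $r\leq\eta$ on the support at time $T'$, and on $[0,T']\times\supp{\mu^0}$ we have
\begin{equation*}
|\theta(t,Z_\nu)-\theta^0(z)|+\big||\tilde u(t,Z_\nu)|-\tilde a(t,z)\big|\leq\delta .
\end{equation*}
If $Z_\nu(t,z)$ lies in the control set, then $(\mathrm{M}1)$ gives $\per{\theta^0(z)-\sigma(t)}\leq\tilde a(t,z)/2+2\delta$. Hence \eqref{eq:Pop} follows from \eqref{eq:Phase}. \hfill $\square$

\subsection{Iteration and upper bounds}

Take $T=R/c$ for a general kernel, or $T=\max\{R,m/c\}$ for a reciprocal one. By Proposition \ref{prop:Ideal}, the field $\bar u$ satisfies \eqref{eq:Rel}, has norm at most $1$ on the support of its solution, and aligns this solution at time $T$. Projecting the values of $\bar u$ on the unit ball does not change the solution, and gives a control satisfying \eqref{eq:Amp}. Therefore
\begin{equation} \label{eq:Upper}
\begin{aligned}
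\Tmin_c^{\text{rel}}(\psi)&\leq R/c &&\text{for all }\psi,\\
\Tmin_c^{\text{rel}}(\psi)&\leq\max\{R,m/c\} &&\text{for reciprocal }\psi .
\end{aligned}
\end{equation}

\textbf{We now prove statement $(1)$.} Clearly $\Tmin_c^{\text{rel}}\leq\Tmin_c$. Conversely, consider an aligning control with horizon $T$ satisfying \eqref{eq:Amp} and \eqref{eq:Rel}, and let $\eta>0$. Proposition \ref{prop:Step} leads in time less than $T$ to a measure $\mu^1$ with $R_1\leq\eta$, where $R_j$ denotes the maximum of $r$ on $\supp{\mu^j}$. This measure has no atoms, because the flow is a homeomorphism.

Suppose that we have reached an atomless $\mu^j$ with $R_j\leq2^{1-j}\eta$. If $R_j=0$, we stop. Otherwise we apply Proposition \ref{prop:Step} to $\mu^j$ and to the projected field $\bar u$ with horizon $R_j/c$. In time less than $R_j/c$, we reach an atomless $\mu^{j+1}$ with $R_{j+1}\leq2^{-j}\eta$.

The total duration $T_\infty$ of these steps is at most $T+2\eta/c$. Only finitely many steps begin before any time $T'<T_\infty$. Their concatenation is therefore a control with horizon $T_\infty$, and it satisfies \eqref{eq:Pop} and \eqref{eq:Amp}. By continuity, the solution is $\epsilon$-aligned at time $T_\infty$. As $\eta$ is arbitrary, $\Tmin_c\leq\Tmin_c^{\text{rel}}$.

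If $\epsilon>0$, two steps are enough. Take $\eta<\epsilon$, and perform the second step with the precision $\epsilon-\eta$ in place of $\epsilon$ and with tolerance $\eta$. It lasts at most $2\eta/c$ and ends with $|v|\leq\epsilon$ on the support. The resulting control is uniformly Lipschitz.

\subsection{Lower bounds}

Consider any control with horizon $T$ which satisfies \eqref{eq:Amp} and \eqref{eq:Rel} and aligns $\mu^0$ at time $T$.

\textbf{Statement $(2)$.} For the kernel $\psi=0$, every characteristic issued from $z=(x,v)\in\supp{\mu^0}$ satisfies
\begin{equation*}
r(v)\leq\int_0^T|u(t,Z(t,z))|\dd t .
\end{equation*}
Taking the maximum gives $R\leq T$, and integrating against $\mu^0$ gives $m\leq cT$. Since $0\in\Cl(L,0)$, statement $(2)$ follows from $(1)$ and \eqref{eq:Upper}.

\textbf{Statement $(3)$.} We use a kernel that makes the crowd follow its fastest members. Let $\rho=R+\epsilon$, which is the maximum of $|v|$ on $\supp{\mu^0}$. Choose a unit vector $\mathbf e$ such that $\rho$ is also the maximum of $v\cdot\mathbf e$. For $\lambda>0$, the kernel
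\begin{equation*}
\psi_\lambda(x,v)=\lambda\,(v\cdot\mathbf e)_+\,\frac{v}{|v|}, \qquad \psi_\lambda(x,0)=0,
\end{equation*}
is cooperative and $2\lambda$-Lipschitz.

Let $V^{\mathrm f}(t,z)$ be the velocities of the uncontrolled solution for $\psi_1$. By invariance, $|V^{\mathrm f}|\leq\rho$ on $\supp{\mu^0}$. The function $P=V^{\mathrm f}\cdot\mathbf e$ is non-decreasing in $t$, so its mean $J(t)=\int P\dd\mu^0$ increases to a limit $J_\infty\leq\rho$. By Jensen's inequality,
\begin{equation*}
\dot J\geq\frac1{2\rho}\iint(P'-P)_+^2\geq\frac1{2\rho}\int(v\cdot\mathbf e-J_\infty)_+^2\dd\mu^0 .
\end{equation*}
Since $J$ is bounded, the last integral vanishes, and $J_\infty=\rho$. Fix $\eta\in(0,R/2)$, and then $s>0$ with $J(s)\geq\rho-\eta$.

As $\psi_\lambda$ does not depend on $x$, its uncontrolled velocities are $V^{\mathrm f}(\lambda t,z)$. Let $V$ be the controlled velocities for $\psi_\lambda$, and set
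\begin{equation*}
D(t)=\int|V(t,z)-V^{\mathrm f}(\lambda t,z)|\dd\mu^0(z).
\end{equation*}
By \eqref{eq:Rel} we have $\dot D\leq4\lambda D+c$, so $D(s/\lambda)\leq(c/\lambda)se^{4s}$. When $c/\lambda\leq\eta e^{-4s}/s$, this implies
\begin{equation*}
\int V(s/\lambda,z)\cdot\mathbf e\dd\mu^0(z)\geq\rho-2\eta>\epsilon .
\end{equation*}
The crowd is thus not aligned at time $s/\lambda$, and so $T>s/\lambda$. Because $\psi_\lambda\cdot\mathbf e\geq0$, the mean of $V\cdot\mathbf e$ decreases at rate at most $c$. It is at most $\epsilon$ at time $T$, whence $cT\geq R-2\eta$.

Together with $(1)$ and \eqref{eq:Upper}, this shows that $c\,\Tmin_c(\psi_\lambda)\to R$ as $c/\lambda\to0$, while $c\,\Tmin_c(\psi)\leq R$ for every kernel. Letting $\lambda\to\infty$ with $c$ fixed gives the first part of $(3)$. Letting $c\to0$ with $\lambda=L/2$ gives the second. This completes the proof of Theorem \ref{thm:time}. \hfill $\square$

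\begin{rmk}
An upper bound on the density cannot replace the modulus $\Omega(f^0,\cdot)$ in Theorem \ref{thm:main}. Take $\psi=0$ and $c<1$, so that the flow does not depend on the datum. A set of $\mu^0$-mass $s$ has mass $\min\{1,2s\}$ for some probability density $f\leq2f^0$. A control satisfying \eqref{eq:Pop} for all these densities therefore satisfies it with $c/2$ for $\mu^0$. By Theorem \ref{thm:time} and its proof, it needs a time at least $2m/c$ to align $\mu^0$. This exceeds $R/c$ when $m>R/2$.
\end{rmk}

\end{document}
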